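# Phase diagram for the worst-case complexity of the quenched long-only efficient frontier

Claude

*Autonomous unpublished manuscript*

## Abstract

In the mean-variance model, risk minimization and return maximization trace the same efficient frontier. We ask how many scenarios $p$ are needed before the quenched frontier of $N$ assets is as simple as the annealed one, when short selling is banned and the mean vector may depend on the sample. For independent Gaussian returns of equal variance, the following hold with probability tending to one. If $\alpha_0N\le p\le N^2$ with $\alpha_0>1$ fixed, the logarithm of the largest number of segments of the frontier is $\min\{N^{1/3},N/\sqrt p\}$, up to powers of $\log N$. The annealed property that the sets of held assets are nested along every frontier has a sharp threshold at $p=N^2/(2\pi)$. If $p/N^2\to c\in(1/(4\pi),1/(2\pi))$, the largest number of times one asset can be dropped along a frontier is $\big(\Phi(\sqrt{-\log(2\pi c)})-\tfrac12+o(1)\big)N$, where $\Phi$ is the normal distribution function.

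## I. Introduction

The mean-variance model of Markowitz [1] can be treated as an annealed system, with the risk averaged before optimization, or as a quenched system, with the risk computed from $p=\alpha N$ observed scenarios. Shinzato [2] compared the two for the primal problem of minimizing risk and the dual problem of maximizing return. With short selling allowed and a mean vector independent of the scenarios, he found that both problems give one frontier, whose risk is $1-1/\alpha$ times the annealed risk. Varga-Haszonits et al. [3] computed the estimation error along the frontier, and Kondor et al. [4] treated minimum variance without short selling. In these results, the effect of the disorder fades as $\alpha\to\infty$.

Without short selling, the frontier also has a combinatorial structure. It consists of segments with fixed sets of held assets, which the critical line algorithm [1] visits in turn. Following Klee and Minty [5], Murty [6] and Fathi [7] constructed exponentially long paths for complementarity problems. Gärtner et al. [8] and Mairal and Yu [9] did so for regularization paths, and Schmelzer and Hastie [10] identified the frontier with a rescaled nonnegative Lasso path. Li and Singer [11] proved a polynomial bound for the Lasso when Gaussian noise is added to the design after the response is fixed. Pang and Chandrasekaran [12] and Efron et al. [13] gave a positivity condition under which such paths are nested.

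The exponential examples in these papers use specially designed matrices, and the polynomial bound requires data independent of the noise. An investor, however, may combine one sample covariance matrix with many return forecasts, including forecasts made from that sample. This raises a question about the separation of the two kinds of randomness in [2]: *how many scenarios make the quenched frontier as simple as the annealed frontier for every mean vector?*

The present paper answers this question for independent Gaussian returns of equal variance. The required number is asymptotically $N^2/(2\pi)$. We also determine the exponent of the worst-case number of segments throughout $\alpha_0N\le p\le N^2$, and show that it changes form at $p=N^{4/3}$.

Section II gives the model and the results. Section III bounds the number of segments, and Section IV analyzes the transition at $p\asymp N^2$. Section V concludes. Two probabilistic lemmas are proved in the appendices.

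## II. Model setting

### A. Primal and dual problems

Let the centered returns $x_{i\mu}$ be independent $\mathcal N(0,s^2)$ variables, with $i\le N$, $\mu\le p$ and $p>N$. Put
$$a_i=(x_{i1},\dots,x_{ip})/s,\qquad J_{ij}=a_i\cdot a_j/p .$$
The Wishart matrix of [2] is $s^2\alpha J$, and the scalar plays no role here. Let $e$ denote the all-ones vector and $r\in\mathbb R^N$ the mean vector. Portfolios satisfy $w\ge0$ and $e\cdot w=N$.

The primal problem minimizes $\frac12w^{\mathsf T}Jw$ under a lower bound on $r\cdot w$. The dual problem maximizes $r\cdot w$ under an upper bound on the risk. Efficient portfolios solve both, and they are the minimizers of $\frac12w^{\mathsf T}Jw-t\,r\cdot w$ for $t\ge0$. For $t>0$, after dividing $w$ by $t$, the optimality conditions are
$$Jw-u=q,\qquad w,u\ge0,\qquad w\cdot u=0,\tag{1}$$
with $q=r+\kappa e$ for some $\kappa\in\mathbb R$. Conversely, a nonzero solution with such a $q$, rescaled to the budget, is efficient. Increasing $\kappa$ moves from maximal return towards minimal risk.

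The values of $\kappa$ at which $w$ has a given support form an interval, on which $w$ is affine. A *segment* is such an interval with positive length and nonempty support. Let $S_1,\dots,S_{K(r)}$ be the supports of the segments in order. Asset $i$ is *dropped* at step $j$ if $i\in S_j\setminus S_{j+1}$. Let $D(r)$ be the largest number of times that a single asset is dropped, and set
$$K^*=\max_rK(r),\qquad D^*=\max_rD(r).$$
Both counts are invariant under increasing affine changes of the entries of $r$. Prescribing the empirical mean and a positive empirical variance of $r$ therefore changes nothing.

### B. Annealed and quenched frontiers

In the annealed system, $J=I$ and $w_i=(r_i+\kappa)_+$. Hence $K^*=N$ and $D^*=0$.

Below, "w.h.p." means with probability tending to one as $N\to\infty$, and
$$L=\log N,\qquad \Xi=\min\{N^{1/3},\,N/\sqrt p\}.$$

**Theorem 1.** Fix $\alpha_0>1$ and let $\alpha_0N\le p\le N^2$. Then w.h.p.
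$$\Xi L^{-4}\le\log K^*\le\Xi L^{7}.$$

**Theorem 2.**

(a) If $\liminf p/N^2>1/(2\pi)$, then w.h.p. $D^*=0$ and $K^*=N$.

(b) If $\limsup p/N^2<1/(2\pi)$, then w.h.p. $D^*>0$.

(c) If $p/N^2\to c\in(1/(4\pi),1/(2\pi))$, then in probability
$$\frac{D^*}{N}\to\Phi(\tau)-\frac12,\qquad \tau=\sqrt{-\log(2\pi c)}.$$

The worst-case number of segments thus has three phases.

| Scenarios | $K^*$ |
|---|---|
| $\alpha_0N\le p\le N^{4/3}$ | $\exp(N^{1/3+o(1)})$ |
| $p=N^\gamma$, $4/3\le\gamma<2$ | $\exp(N^{1-\gamma/2+o(1)})$ |
| $\liminf p/N^2>1/(2\pi)$ | $N$ |

The following heuristic explains $\Xi$. A Klee–Minty structure on $n$ assets prescribes about $n^2$ conditional covariances. Each must be moved by $\sqrt\alpha$ standard deviations and then fixed to about $n$ digits. As in random number partitioning [14], choosing which other assets to hold supplies about $N$ bits. This suggests $n^2(\alpha+n)\lesssim N$.

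### C. Elementary properties

Constants $C$ may change from line to line. They depend only on $\alpha_0$ or, in Section IV, on the lower bound for $p/N^2$. Throughout, $N$ is large.

The singular values of a $p\times N$ standard Gaussian matrix lie within $\sqrt N+y$ of $\sqrt p$ with probability at least $1-2e^{-y^2/2}$ [15]. Hence, for a constant $\Lambda$, the event
$$\mathcal E:\qquad\Lambda^{-1}I\preceq J\preceq\Lambda I,\qquad\|J-I\|\le C\sqrt{N/p}$$
holds w.h.p. We use three facts about problems of the form (1).

**(P1) Stability.** The solution is unique and positively homogeneous in $q$. It is Lipschitz in $q$, with a constant depending only on $\Lambda$. Indeed, two solutions satisfy $\Delta w\cdot\Delta u\le0$, which gives $|\Delta w|\le\Lambda|\Delta q|$.

**(P2) Reduction.** Let $S,T$ be disjoint, and suppose that $u_S=0$ and that $w$ vanishes outside $S\cup T$. Then
$$Mw_T-u_T=q_T-J_{TS}J_{SS}^{-1}q_S,\qquad M=J_{TT}-J_{TS}J_{SS}^{-1}J_{ST}.\tag{2}$$
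On $\mathcal E$, the spectrum of $M$ also lies in $[\Lambda^{-1},\Lambda]$.

**(P3) Adding an asset.** Solve the problem without asset $i$, set $w_i=0$, and let $\psi$ be the resulting value of $u_i$. If $\psi\ge0$, this is the full solution. If $\psi<0$, the full solution has $w_i\ge|\psi|/J_{ii}$.

To see the last claim, note that $w_i>0$ by uniqueness. The change $\Delta$ in $w$ satisfies $(J\Delta)_i=|\psi|$ and $\Delta_j(J\Delta)_j\le0$ for $j\ne i$. Thus $\psi^2\le J_{ii}\,\Delta^{\mathsf T}J\Delta\le J_{ii}w_i|\psi|$.

## III. The number of segments

### A. Upper bound

We show that a long frontier forces some matrix $M$ in (2) to send many independent, nearly sparse vectors to nearly sparse vectors. The next lemma, proved in Appendix A, excludes this. Put $\rho=\lceil\Xi L^2\rceil$ and $\delta=e^{-\rho}$.

**Lemma 1.** W.h.p. there are no disjoint sets $S,T$ with $m=|T|\ge10\rho$, vectors $x^1,\dots,x^\rho\in\mathbb R^T$ of norm at most one, and sets $Z_1,\dots,Z_\rho\subset T$ such that
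$$\sigma_{\min}[x^1\cdots x^\rho]\ge N^{-5},\qquad|T\setminus Z_l|\le\frac{3m}{L^2},\qquad|x^l_{Z_l}|+|(Mx^l)_{Z_l}|\le\delta\quad\text{for all }l.$$

Assume this conclusion and $\mathcal E$, and fix any $r$. Attach to each support $S_j$ one solution $(q,w,u)$ of (1). We may rescale it by a positive factor, and $q$ remains in $\operatorname{span}(e,r)$.

Call an asset *live* in a family of supports if it belongs to some members but not to all. Let $f(m)$ be the largest size of a family with at most $m$ live assets, so that $1\le f(m)\le2^m$. We claim that a family $\mathcal F$ with exactly $m\ge10\rho$ live assets satisfies
$$|\mathcal F|\le N^{20\rho}f(m'),\qquad m'=(1-L^{-2})m.\tag{3}$$
At most $L^3$ applications of (3) give $\log K(r)\le10\rho+20\rho L^4\le\Xi L^7$, as required.

Suppose that (3) fails. Let $T$ be the live set of $\mathcal F$, let $S$ be the intersection of its members, and let $M$ be as in (2).

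*Step 1: nested families.* Call a family *balanced* if each live asset is held by at least a fraction $1/(2N)$ of its members and omitted by at least that fraction. Every family has a balanced subfamily of at least half its size. Indeed, deleting an offending minority removes a live asset, and $(1-1/(2N))^N\ge1/2$.

We construct balanced families $\mathcal F\supset\mathcal F_1\supset\dots\supset\mathcal F_{6\rho}$ with $|\mathcal F_j|\ge|\mathcal F|/(4N)^j$. Start with a balanced half of $\mathcal F$.

Given $\mathcal F_j$ with live set $T_j$, reduce its solutions to $T_j$ by (P2). The reduced right-hand sides lie in a plane, and at most one of them is zero. Rescale the others to unit length, and cover the unit circle by at most $7N/\delta$ arcs of length $\delta/N$. Some arc contains more than $f(m')$ members, so these members have a set $Z^j$ of more than $m'$ live assets. Let $z^j=(w^j,u^j)$ be the solution attached to one of them. By (P1) and (2),
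$$C^{-1}\le|z^j_{T_j}|\le C,\qquad w^j_i,\ u^j_i\le C\delta/N\quad(i\in Z^j).\tag{4}$$
The second bound holds because each of $w_i,u_i$ vanishes for some member in the arc. This use of stability also appears in [11].

By the first bound, some variable $v_j\in\{w_i,u_i:i\in T_j\}$ is at least $1/(C\sqrt N)$ at $z^j$. By balance, it vanishes on at least a fraction $1/(2N)$ of $\mathcal F_j$. Let $\mathcal F_{j+1}$ be a balanced half of that subfamily.

*Step 2: eliminating the right-hand sides.* Divide $z^1,\dots,z^{6\rho}$ into consecutive triples. The three vectors $q$ of a triple satisfy a linear relation, which we normalize to have largest coefficient of modulus one. Restrict the same combination of the three solutions to $T$, and call it $(x,y)$. By (2), $y=Mx$.

To bound $x$, select one variable for each $i\in T$. If $i$ is not live in the last family of the triple, select $u_i$ or $w_i$ according as $i$ is always or never held in that family. Otherwise select $w_i$. At each of the three solutions, the selected variable vanishes unless $i$ is live in that solution's family. By (4), the selected entries of $(x,y)$ form a vector of norm at most $C$. Therefore
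$$\Lambda^{-1}|x|^2\le x\cdot y\le C(|x|+|y|)\le C|x|,$$
so $|x|\le C$.

The values of the triple's three variables $v_j$ at its three solutions form a triangular matrix. Its entries are bounded, and its diagonal entries are at least $1/(C\sqrt N)$. Hence one of these variables has modulus at least $N^{-3/2}/C$ at $(x,Mx)$. This variable is a linear functional of $x$ of bounded norm, and it vanishes for all later triples.

After dividing by a constant, we have $2\rho$ vectors $x^l$ of norm at most one, each at distance at least $N^{-2}$ from the span of the later ones. By (4), they satisfy the last two conditions of Lemma 1, with $Z_l$ the intersection of the three sets $Z^j$.

*Step 3: a well-conditioned subset.* These vectors span a volume of at least $N^{-4\rho}$. Repeatedly delete a vector whose distance from the span of the others is less than $N^{-4}$. Each deletion multiplies the volume by more than $N^4$, and the volume never exceeds one. At least $\rho$ vectors therefore remain. Any $\rho$ of them have least singular value at least $N^{-4}/\sqrt\rho\ge N^{-5}$. This contradicts Lemma 1 and proves (3). ∎

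### B. Lower bound

Always $K^*\ge2$: give the unique largest mean to an asset that is not by itself the minimum-risk portfolio. We may therefore assume $\Xi\ge L^4/2$. Put
$$n=\lceil\Xi L^{-3}\rceil,\qquad k=\lfloor NL^{-5/4}\rfloor,\qquad\eta=1/p,\qquad\zeta=(\eta/8)^n.$$

Consider a tuple $(b_1,\dots,b_k,a_1,\dots,a_n)$ of vectors in $\mathbb R^p$ for which $B=[b_1\cdots b_k]$ has rank $k$. Let $P$ project onto the range of $B$, and let $z=B(B^{\mathsf T}B)^{-1}e$. For $1\le i,l\le n$, define
$$M_{il}=a_i^{\mathsf T}(I-P)a_l/p,\qquad M_{i0}=a_i\cdot z-1,\qquad M_{00}=0.$$
Call the tuple *tuned* if $1/2<M_{ii}<2$ for $1\le i\le n$ and
$$\big|M_{il}-\eta\,(M_{i-1,l}+\mathbf 1_{\{l=i-1\}})\big|<\zeta\qquad(0\le l<i\le n).\tag{5}$$
Tuned tuples form an open set. Induction on $i$ gives $|M_{il}|\le4\eta$ for $l<i$.

**Lemma 2.** If $n+k$ of the assets form a tuned tuple, then $K^*\ge2^{n-1}$.

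*Proof.* We use the folding principle of [5]. Put $\theta_i=(\eta/8)^i$, $g_0=0$ and $g_{i+1}=\eta(g_i+\theta_i/2)$. For $\kappa\in[0,1]$, consider the complementarity problem in $w_1,\dots,w_i$ with
$$u_j=\sum_{l=0}^iM_{jl}w_l-g_j\quad(1\le j\le i),\qquad w_0=\kappa.\tag{6}$$
Its matrix has least eigenvalue at least $1/4$, and the entries of its right-hand side are at most $5\eta$ in modulus. Hence $\sum_{l=0}^iw_l\le2$.

Let $y_i(\kappa)=u_i+w_i$ at the solution, and let $y_0(\kappa)=\kappa$. Let $\psi_{i+1}$ be the slack of asset $i+1$ at this solution, as in (P3). For $i<n$, (5) gives
$$|\psi_{i+1}-\eta(y_i-\theta_i/2)|\le2\zeta\le\eta\theta_i/4.$$

We claim that $y_i$ is alternately zero and at least $\theta_i$ at some $2^i+1$ ordered points. This holds for $i=0$. If it holds for $i$, then $\psi_{i+1}$ alternates in sign at those points, with modulus at least $\eta\theta_i/4$. By (P3), $y_{i+1}\ge\theta_{i+1}$ there. Between consecutive points $\psi_{i+1}$ has a zero, at which $y_{i+1}=0$. This proves the claim. In particular, in (6) with $i=n$, the conditions $w_n>0$ and $u_n>0$ alternate at $2^{n-1}+1$ points.

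Now let $S$ and $T$ index the vectors $b_j$ and $a_i$, respectively. Take
$$r_S=\lambda J_{SS}e,\qquad r_T=(g_1,\dots,g_n)+\lambda J_{TS}e.$$
Then (2) is exactly (6) with $i=n$. For large $\lambda$, the eliminated weights $w_S=\lambda e+J_{SS}^{-1}(\kappa e-J_{ST}w_T)$ are positive for $\kappa\in[0,1]$. Give all other assets means so negative that their slacks are positive on this interval. We then have the solution of (1), and the lemma follows. ∎

To find a tuned tuple in the sample, we use the following lemma, proved in Appendix B.

**Lemma 3.** There is a probability measure on tuned tuples whose marginal on any $j$ positions has density at most $2e^{2j}$ with respect to standard Gaussian measure.

We combine it with the theorem of Frankston, Kahn, Narayanan and Park [16, Theorem 1.6], in its equivalent form for measures:

> There is an absolute constant $C_0$ with the following property. Let $Y$ be a random $d$-element subset of a finite set $\Omega$, with $\Pr(A\subset Y)\le q^{|A|}$ for all $A\subset\Omega$. Then a uniformly random subset of $\Omega$ of a given size at least $C_0q|\Omega|\log d$ contains a possible value of $Y$, with probability tending to one as $d\to\infty$.

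Let $d=n+k$. Partition $\mathbb R^p$ into $H$ boxes of equal Gaussian measure, using coordinate quantiles. Draw a tuple as in Lemma 3. The tuned set is open, so for large $H$ the product of the boxes containing the tuple consists of tuned tuples with probability at least $1/2$.

Condition on this event and record the pairs (position, box). This defines $Y\subset\Omega=\{1,\dots,d\}\times\{1,\dots,H\}$. Since $4e^2<30$, we may take $q=30/H$.

Give each of the $N$ assets an independent uniform position, and record the box of its return vector. This produces $N$ independent uniform points of $\Omega$, which are distinct w.h.p. if $H$ is large enough. Since $30C_0d\log d=o(N)$, w.h.p. they contain a possible value of $Y$. The corresponding assets form a tuned tuple. Lemma 2 gives $\log K^*\ge(n-1)\log2\ge\Xi L^{-4}$, which completes Theorem 1. ∎

## IV. Transition to the annealed structure

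### A. Slopes along the frontier

Suppose that $p/N^2$ is bounded below, and put $W=J-I$. On $\mathcal E$, $\|W\|=O(N^{-1/2})$. For a set $S$, let $w^S$ be $J_{SS}^{-1}e$ extended by zeros, and define
$$d_i(S)=1-(Ww^S)_i,\qquad F_i(S)=\sum_{j\in S}W_{ij}.$$
Note that $d_i(S)=w_i^S$ for $i\in S$. Since $|w^S-\mathbf 1_S|=O(1)$,
$$d_i(S)=1-F_i(S)+O(N^{-1/2})\quad\text{uniformly in }i,S.\tag{7}$$

The vector $h=w-u$ satisfies $h+Ww=r+\kappa e$. On a segment with support $S$, the slope of $h_i$ is therefore $d_i(S)$.

Almost surely all the numbers $d_i(S)$ are nonzero. Then no $h_i$ vanishes in the interior of a segment, so a small perturbation of $r$ preserves all segments and their order. A generic line $r+\mathbb Re$ also avoids the codimension-two set on which two coordinates of $h$ vanish. In computing $K^*$ and $D^*$, we may thus assume that consecutive supports differ by one asset.

Given $a_i$, the variables $\sqrt pJ_{ij}$, $j\ne i$, are independent centered Gaussians of variance $|a_i|^2/p$. By Gaussian concentration and a union bound, their empirical laws approach $\mathcal N(0,1)$ in Wasserstein-1 distance, uniformly in $i$. The same applies to $\sqrt{p/2}\,(J_{ij}+J_{lj})$, uniformly in $i\ne l$. Let $\varphi=\Phi'$ and $\mathcal I=\varphi\circ\Phi^{-1}$. W.h.p., uniformly in $S$ and $i\ne l$,
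$$|F_i(S)|\le\frac N{\sqrt p}\,\mathcal I(|S|/N)+o(1),\qquad F_i(S)+F_l(S)\le\frac N{\sqrt{\pi p}}+o(1).\tag{8}$$

Since $\mathcal I\le(2\pi)^{-1/2}$, the hypothesis of Theorem 2(a) makes every $d_i(S)$ positive. This is the condition of [12, 13]. Each $h_i$ then increases from $-\infty$ to $\infty$, which proves (a).

### B. Upper bound on the number of drops

Let $p/N^2\to c\in(1/(4\pi),1/(2\pi))$, and note that $\varphi(\tau)=\sqrt c$. Choose $\delta_0>0$ with $(\pi c)^{-1/2}<2-4\delta_0$. By (8),
$$\text{for each }S,\text{ at most one asset has }F_i(S)\ge1-2\delta_0.\tag{9}$$
Also by (8), there is $\theta>0$ such that changing $S$ in at most $\theta N$ places changes each $F_i$ by at most $\delta_0$.

Divide the frontier into epochs. An epoch ends when the support first differs from its initial support in $\lfloor\theta N\rfloor$ places, and the next epoch starts from that support. By (7) and (9), all assets except possibly one have positive slope throughout an epoch. Thus $|S|$ grows by at least $\theta N-3$ in each complete epoch, and there are $O(1)$ epochs. Outside a set $E$ of $O(1)$ assets, every asset enters at most once and is never dropped.

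If asset $i$ is dropped $D$ times, the slope of $h_i$ changes sign at least $2D-2$ times. The slope keeps its sign when $i$ itself enters or leaves. Each sign change therefore occurs when another asset changes status. That asset must be entering, because $i$ is the exceptional asset of the epoch.

At such a step, (7) gives $F_i(S)=1+o(1)$. By (8),
$$1-\Phi(\tau)-o(1)\le|S|/N\le\Phi(\tau)+o(1).$$
Since $|S\setminus E|$ is nondecreasing, at most $(2\Phi(\tau)-1+o(1))N$ assets outside $E$ enter in this range. Each asset in $E$ causes at most one sign change per epoch. Hence $D^*\le(\Phi(\tau)-\frac12+o(1))N$.

### C. Attaining the bound

Put $g_j=\sqrt pJ_{1j}$, and let $x(S)=\sqrt p\,d_1(S)$ for $1\notin S$. We construct an increasing chain of sets along which $x$ changes sign often.

Let $M$ be the Schur complement of $J_{SS}$ in $J$. For $j\notin S\cup\{1\}$, elimination gives
$$d_1(S\cup\{j\})=d_1(S)-M_{1j}d_j(S)/M_{jj}.$$
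Uniformly in $S$, we have $M_{jj}=1+O(N^{-1/2})$ and
$$\sum_{j\notin S}p(M_{1j}-J_{1j})^2\le Cp\|W\|^4=O(1),\qquad\sum_j(d_j(S)-1)^2=O(1).$$
So, apart from $O(\sqrt N)$ exceptions depending on $S$, adding an asset with $|g_j|\le\tau$ changes $x$ by $-g_j+O(N^{-1/4})$. Whenever we add such an asset below, we avoid the current exceptions.

Fix a small $\epsilon>0$ and then a large integer $m$. Choose disjoint closed intervals $I_1<\dots<I_m$ in $(2\epsilon,\tau-\epsilon)$, each of Gaussian measure $b$, with $mb\ge\Phi(\tau)-\frac12-2\epsilon$. Keep the assets with $\epsilon\le|g_j|\le2\epsilon$ as a reserve.

Start from the empty set and add assets with $g_j>\tau-\epsilon$ until $x$ first becomes negative. This happens by (7), because $\varphi(\tau-\epsilon)>\sqrt c$. At that point $|x|=o(N)$. Now repeat the following round.

1. Add reserve assets, always moving $x$ towards zero, until $x$ has just crossed zero to a prescribed side. Alternate the prescribed side between rounds. Then $|x|\le2\epsilon+o(1)$.
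2. For $l=1,\dots,m$, add an asset with $g_j\in\operatorname{sign}(x)\,I_l$.

Every addition in the second step reverses the sign of $x$, because $|x|$ is at most the size of the preceding increment.

Two consecutive rounds use one asset from each of the $2m$ intervals $\pm I_l$. The first step uses $O(1/\epsilon)$ reserve assets, apart from $o(N)$ in the first round. We can therefore complete $\lfloor2(1-\epsilon)bN\rfloor$ rounds: the demand on the reserve is $O(N/(m\epsilon))+o(N)$, which is affordable for large $m$.

We obtain sets $S^1\subset\dots\subset S^\nu$, with $\nu\ge(2\Phi(\tau)-1-O(\epsilon))N$, for which $d_1(S^j)$ alternates in sign and is $o(1)$. By (7) and (9), $w^{S^j}$ is positive on $S^j$. By (P3), the solution for $q=e$ in the market $S^j\cup\{1\}$ then has $h_1$ of the same sign as $d_1(S^j)$.

It remains to realize this chain on one frontier. With $S^0=\emptyset$, set $r_1=0$, set $r_i=-\lambda^{2j}$ on $S^j\setminus S^{j-1}$, and set $r_i=-\lambda^{2\nu+2}$ elsewhere. Take $\kappa_j=\lambda^{2j+1}$. As $\lambda\to\infty$, the vector $(r+\kappa_je)/\kappa_j$ tends to $1$ on $S^j\cup\{1\}$ and to $-\infty$ elsewhere. By (P1) in that submarket, $h_1(\kappa_j)$ alternates in sign for large $\lambda$. Thus $D^*\ge\nu/2-1$, and letting $\epsilon\to0$ proves (c).

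For (b), choose $c\in(1/(4\pi),1/(2\pi))$ larger than $\limsup p/N^2$. Apply (c) to the first $\lfloor\sqrt{p/c}\rfloor$ assets, and give the others sufficiently negative means. This completes Theorem 2. ∎

## V. Conclusion and future research

In [2], the quenched and annealed risks agree to leading order once $p\gg N$. For independent Gaussian returns of equal variance, we have shown that nestedness of every long-only frontier requires $N^2/(2\pi)$ scenarios. The transition is continuous: just below it, the order parameter in Theorem 2(c) behaves as $\sqrt{(1-2\pi c)/(2\pi)}$. For $p=N^\gamma$ with $1<\gamma<2$, the sample covariance converges in operator norm to the true one, yet some mean vector gives a frontier with stretched-exponentially many segments.

Several questions remain. We have not determined the logarithmic factors in Theorem 1 or the limit of $D^*/N$ for $c\le1/(4\pi)$, where our argument for (9) fails. The proof of the lower bound in Theorem 1 gives no efficient way to find its mean vector. Correlated and non-Gaussian returns are not covered.

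## Appendix A: Proof of Lemma 1

*Discretization.* Fix a mesh $\xi\in[\delta,N^{-10}]$. Given a configuration as in the lemma, set $x^l$ to zero on $Z_l$ and round its other entries to multiples of $\xi$. The rounded vectors have least singular value at least $N^{-5}/2$ and satisfy $|(Mx^l)_{Z_l}|\le C\sqrt N\xi$ on $\mathcal E$. For given $m$, the number of choices of $T$, the sets $Z_l$ and the rounded vectors is at most
$$N^m\exp\big(Cm\rho L^{-2}\log(1/\xi)\big).\tag{A1}$$

Let $\mathcal W$ be the span of the rounded vectors, and define the matrix space
$$\mathcal L=\Big\{\sum_ly^l(x^l)^{\mathsf T}:\ y^l\in\mathcal W^\perp\cap\mathbb R^{Z_l}\Big\},$$
with the Frobenius norm. Its dimension $\nu$ is at least $4m\rho/5$. A unit element of $\mathcal L$ has $\sum_l|y^l|^2\le4N^{10}$. The configuration therefore forces
$$|P_{\mathcal L}M|\le N^7\xi.\tag{A2}$$

*Two Gaussian estimates.* Fix $S$, $T$ and the rounded data. Each of $J_{TT}$, $M$ and $J_{TT}-M$ has the law of $H=G^{\mathsf T}G/p$, where $G$ is standard Gaussian with $p$, $p-|S|$ and $|S|$ rows, respectively.

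Condition on $G|_{\mathcal W}$, which determines the compression $H_{\mathcal W}$ of $H$ to $\mathcal W$. Since $G|_{\mathcal W^\perp}$ is independent of it, $P_{\mathcal L}H$ is a centered Gaussian vector. Its covariance lies between $\lambda_{\min}(H_{\mathcal W})/p$ and $\lambda_{\max}(H_{\mathcal W})/p$. Bounding its density gives
$$\Pr\big(\mathcal E,\ |P_{\mathcal L}H|\le t\sqrt{\nu/p}\big)\le(Ct)^\nu\qquad(H=J_{TT}\text{ or }M).\tag{A3}$$
On $\mathcal E$ we have $\|J_{TT}-M\|\le CN/p$, so Gaussian concentration gives
$$\Pr\big(\mathcal E,\ |P_{\mathcal L}(J_{TT}-M)|>C\sqrt{N(\nu+N)}/p\big)\le e^{-\nu-N}.\tag{A4}$$

*The case $p<N^{4/3}$.* Take $\xi=\delta$ and $t=N^8\delta$. By (A3), the event (A2) has probability at most $e^{-m\rho^2/2}$ on $\mathcal E$. Since $m\rho^2\ge NL^6$, the count (A1), multiplied by the $2^N$ choices of $S$, is $e^{o(m\rho^2)}$. A union bound, also over $m$, finishes this case.

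*The case $p\ge N^{4/3}$.* Take $\xi=N^{-10}$. Since $\rho\ge L^2$, the count (A1) is $e^{o(m\rho)}$. Apply (A3) to $J_{TT}$ with a small constant $t$, which needs no union over $S$. Apply (A4) with a union over $S$. W.h.p., for all choices,
$$|P_{\mathcal L}M|\ge\sqrt{\frac\nu p}\left(t-C\sqrt{\frac Np+\frac{N^2}{p\nu}}\right).$$
Here $N/p\to0$ and $\nu\ge\rho^2\ge L^4N^2/p$. The right-hand side thus exceeds $N^{-2}$, contradicting (A2). ∎

## Appendix B: Proof of Lemma 3

Put $\beta=npL/k$. The choices of $n$ and $k$ give
$$n^3=O(NL^{-9}),\quad\frac{n\sqrt p}k=O(L^{-7/4}),\quad\frac{n\beta}k=O(L^{-5/2}),\quad n\le\beta=o\big(\sqrt{p/L}\big).\tag{B1}$$

### 1. A planted measure

Draw $B$ with standard Gaussian entries. Given $B,a_1,\dots,a_{i-1}$, define
$$V_i=\operatorname{span}(a_l:l<i),\quad U_i=\operatorname{span}\big(z,\,Pa_l,\,(I-P)a_l:l<i\big),\quad Q_i=U_i\cap V_i^\perp.$$
Almost surely $\dim U_i=2i-1$ and $\dim Q_i=i$.

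Choose the components of $a_i$ in $V_i$ and $U_i^\perp$ as independent standard Gaussians. Inner products with $z$ and the vectors $(I-P)a_l$ are coordinates on $Q_i$. Hence row $i$ of (5) confines $\mu_i=P_{Q_i}a_i$ to a parallelepiped, which depends only on the past and on $P_{V_i}a_i$. Choose $\mu_i$ uniformly in it.

Call the resulting law $\pi$. Its density relative to Gaussian measure is $\prod_ih_i$, where $h_i$ is the uniform density of $\mu_i$ divided by the standard Gaussian density $\varphi_{Q_i}(\mu_i)$.

### 2. Typical geometry

W.h.p. all singular values of $B$ are $(1+o(1))\sqrt p$, so $|z|^2\sim k/p$. We claim that under $\pi$, w.h.p., for all $l<i\le n$,
$$|a_i\cdot a_l|,\quad\big||Pa_i|^2-k\big|,\quad\big||(I-P)a_i|^2-(p-k)\big|\ \le\ C_1\sqrt{pL},\qquad|P_{U_i}a_i|^2\le C\beta,\tag{B2}$$
where $C_1$ is a large absolute constant.

Assume these bounds before step $i$. The product $a_i\cdot a_l$ is conditionally Gaussian with variance at most $2p$, which gives the first bound.

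The earlier diagonal entries of $M$ are $1+o(1)$, so (5) bounds the entries below the diagonal by $4/p$ through row $i$. The normalized generators of $U_i$ therefore have pairwise inner products $O(\sqrt{pL}/k)=o(1/n)$. Their Gram matrix is thus $I+o(1)$ in operator norm. The inner products of $a_i$ with $z$, $Pa_l$ and $(I-P)a_l$ are $O(1)$, $O(\sqrt{pL})$ and $O(1)$. This gives the last bound.

Finally, $U_i$ is invariant under $P$. Up to errors $O(\beta)=o(\sqrt p)$, the quantities $|Pa_i|^2$ and $|(I-P)a_i|^2$ are chi-square variables with $k-i$ and $p-k-i+1$ degrees of freedom. This gives the remaining bounds. Each step fails with probability at most $N^{-2}$, which proves the claim.

Under (B2) the tuple is tuned, and all singular values of $[B\ a_1\cdots a_n]$ are $(1+o(1))\sqrt p$. Each parallelepiped contains a ball of radius $\zeta$, because $z$ and $(I-P)a_l/p$ have norm at most one. Consequently,
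$$\log\prod_ih_i\le Cn(n^2L+\beta)\le j_0:=k/L^2.\tag{B3}$$

### 3. Projections onto subsets of the columns

Let $\mathcal Y\subset\mathbb R^k$ be a random subspace of dimension at most $n_0\le n$, whose law is invariant under the orthogonal maps fixing $e$. With probability $1-O(N^{-2})$,
$$|y_A|^2\le C\,\frac{n_0+|A|L}{k}\,|y|^2\qquad\text{for all }y\in\mathcal Y\text{ and all }A.\tag{B4}$$
For the component of $y$ along $e$, this is immediate. The other component lies in a uniform $n_0$-dimensional subspace of $e^\perp$. Realize this subspace as the range of $(I-ee^{\mathsf T}/k)G$, with $G$ a $k\times n_0$ Gaussian matrix. The least singular value of this product is at least $\sqrt k/2$, except with probability exponentially small in $k$. Its rows in $A$ have operator norm at most $C\sqrt{n_0+|A|L}$, except with probability $N^{-3|A|}$. Summing over nonempty $A$ proves (B4).

Replacing $B$ by $BO$, with $O$ orthogonal and $Oe=e$, changes neither $P$ nor $z$. It therefore preserves $\pi$ and every $U_i$ and $\mu_i$. So (B4) applies to the $2n$ lines spanned by $B^{\mathsf T}a_i$ and $B^{\mathsf T}\mu_i$. It also applies to $B^{\mathsf T}U_n$, which has dimension at most $n$.

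For $A\subset\{1,\dots,k\}$ with $j=|A|\le j_0$, put
$$F_i=V_i+\operatorname{span}(b_l:l\in A),\qquad f_i=P_{F_i}a_i,\qquad\varrho_i=|a_i-f_i|.$$
The singular value bound following (B2) gives
$$|P_{F_i}y|^2\le\frac2p\Big(|(B^{\mathsf T}y)_A|^2+\sum_{l<i}(a_l\cdot y)^2\Big).$$
Apply this with $y=\mu_i$, with $y\in Q_i$, and with $y=a_i$. Using (B2) and (B4), w.h.p. for all $A$ and $i$ we obtain $|P_{F_i}\mu_i|^2\le CjL\beta/k$ and
$$|\mu_i|^2\le C\beta,\qquad\|P_{F_i}P_{Q_i}\|^2\le C\frac{n+jL}k,\qquad|\varrho_i^2-p|\le C\big(\sqrt{pL}+(n+j)L\big).\tag{B5}$$

We also need cancellation between the steps. W.h.p., for all such $A$ and all $I\subset\{1,\dots,n\}$,
$$\sum_{i\in I}\mu_i\cdot f_i\le j+|I|.\tag{B6}$$
For $j=0$ the sum vanishes. Otherwise, let $y_i=P_{F_i}\mu_i$ if this vector obeys the bound above, and let $y_i=0$ if it does not. The vector $y_i$ is orthogonal to $V_i$ and is known before the component of $a_i$ in $U_i^\perp$ is drawn. Hence $y_i\cdot a_i$ equals $|y_i|^2$ plus a conditionally centered Gaussian of variance at most $|y_i|^2$.

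By (B1), $\sum_i|y_i|^2\le CjL^{-3/2}$. The exponential martingale inequality gives
$$\pi\Big(\sum_{i\in I}y_i\cdot a_i>j+|I|\Big)\le\exp\big(-L^{3/2}(j+|I|)/C\big).$$
There are at most $N^t$ pairs $(A,I)$ with $j+|I|=t$. Since $\mu_i\cdot f_i=P_{F_i}\mu_i\cdot a_i$, this proves (B6).

### 4. Marginal densities

Let $\mathcal G$ be the event that the tuple is tuned and satisfies (B3), (B5) and (B6). Then $\pi(\mathcal G)\ge1/2$. It suffices to show that the marginal of $\pi\mathbf 1_{\mathcal G}$ on $(b_A,a_I)$ has density at most $e^{2(j+|I|)}$. For $j>j_0$, this follows from (B3). Assume $j\le j_0$.

Consider one step, and omit its index $i$ from $F,Q,f,\varrho,\mu$. Under Gaussian measure, given the past and $(f,\varrho)$, the vector $a_i-f$ is uniform on a sphere of radius $\varrho$ in $F^\perp$. This space has dimension $d=p-j-i+1$. The first $i$ coordinates of a uniform unit vector in $\mathbb R^d$ have density
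$$\frac{\Gamma(d/2)}{\pi^{i/2}\,\Gamma((d-i)/2)}\,(1-|y|^2)_+^{(d-i-2)/2}\le\Big(\frac d{2\pi}\Big)^{i/2}e^{-(d-i-2)|y|^2/2}.$$

Let $\Sigma$ be the identity minus $P_QP_FP_Q$, acting on $Q$, and let $\lambda=(d-i-2)/\varrho^2$. Under (B5), the eigenvalues of $\Sigma$ lie in $[1/2,1]$. The conditional density of $\mu=P_Qa_i$ is therefore at most
$$s(\mu)=(\det\Sigma)^{-1/2}\Big(\frac d{2\pi\varrho^2}\Big)^{i/2}e^{-\lambda|\mu-P_Qf|^2/2}.$$
Both $\lambda$ and $d/\varrho^2$ are $1+O(\omega)$, where $\omega=\sqrt{L/p}+(n+j)L/p=o(1)$. Moreover,
$$-\frac\lambda2|\mu-P_Qf|^2+\frac{|\mu|^2}2-\mu\cdot f=\frac{1-\lambda}2|\mu-P_Qf|^2-\frac{|P_Qf|^2}2\le|1-\lambda|\,|\mu|^2.$$
Using (B1), we conclude that under (B5),
$$\log\frac{s(\mu)}{\varphi_Q(\mu)}-\mu\cdot f\le C\frac{n(n+jL)}k+C\omega\beta\le1+\frac jn.$$

Let $\chi_i$ be the indicator of (B5) for this $A$ and $i$. Since $V_i\subset F_i$, the parallelepiped is determined by the past and $f_i$. Integrating over it gives
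$$\mathbb E\big[h_i\chi_ie^{-\mu_i\cdot f_i}\,\big|\,\text{past},f_i,\varrho_i\big]\le e^{1+j/n},\tag{B7}$$
where $\mathbb E$ denotes Gaussian expectation.

Both $\pi\mathbf 1_{\mathcal G}$ and Gaussian measure are invariant under orthogonal maps of $\mathbb R^p$. It is thus enough to test them on nonnegative functions $\Psi$ of the Gram matrix of $(b_A,a_I)$. By (B6),
$$\int_{\mathcal G}\Psi\,d\pi\le e^{j+|I|}\,\mathbb E\Big[\Psi\prod_{i\in I}h_i\chi_ie^{-\mu_i\cdot f_i}\prod_{i\notin I}h_i\Big].$$

Integrate out $a_n,\dots,a_1$ in turn. A step with $i\notin I$ contributes one. For $i\in I$, the test function depends on $a_i$ only through $(f_i,\varrho_i)$, so (B7) applies. Its Gaussian average over $a_i$ is again a function of the Gram matrix of the remaining selected vectors. We obtain
$$\int_{\mathcal G}\Psi\,d\pi\le e^{j+|I|}\,e^{|I|(1+j/n)}\,\mathbb E\Psi\le e^{2(j+|I|)}\,\mathbb E\Psi.$$
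The measure $\pi(\,\cdot\mid\mathcal G)$ therefore satisfies Lemma 3. ∎
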